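# How Far Orthogonal Projections Can Miss the Average n-Width

Claude

*Autonomous unpublished manuscript*

Micchelli showed that orthogonal projections are optimal algorithms for unitarily invariant measures, and that in Hilbert spaces the best $n$ measurements attain the $p$th average $n$-width. We determine how badly the second statement can fail when the error is measured in a general normed space. If $n\to\infty$ and $1\le p=o(n)$, the largest ratio of the minimal error to the width is asymptotic to

$$\max_{s\ge0}\ e^{-s^2/2p}\,\mathbb E\sqrt{\Lambda^2+s^2\gamma^2},\qquad \Lambda=\frac2\pi\ln n,$$

where $\gamma$ is a standard normal variable. The leading term is independent of $p$ precisely up to $p=\Lambda^2$. For all $n\ge1$ and $1\le p<\infty$, the largest ratio has order $\ln(n+1)+\sqrt{\min(p,n)}$.

## BACKGROUND AND SETTING

Micchelli [13] ends his paper by defining the $p$th average $n$-width. He identifies it in Hilbert spaces by means of optimal information, and asks about other cases. His reflection argument for the optimality of orthogonal projections works for every norm on the range. One may therefore hope that optimal information comes close to the width in general. We find how close it is guaranteed to come.

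All spaces are real. Let $X$ be a finite dimensional Hilbert space with norm $|\cdot|$, let $Z$ be a normed space, and let $U:X\to Z$ be linear. Fix $1\le p<\infty$ and a unitarily invariant probability measure $\mu$ on $X$ with finite nonzero $p$th moment. For a measurable mapping $V$ on $X$ write

$$\|V\|_p=\Big(\int_X\|V(x)\|^p\,d\mu(x)\Big)^{1/p}.$$

The *minimal error* and the *average width* are

$$e_n(U)=\inf_{I,A}\|U-AI\|_p,\qquad d_n(U)=\inf_{\dim M\le n}\|\operatorname{dist}(U\cdot,M)\|_p .$$

Here $I:X\to\mathbb R^n$ is a linear information operator, $A:\mathbb R^n\to Z$ is any measurable algorithm, and $M$ is a subspace of $Z$. By the section "Main Point" of [13],

$$e_n(U)=\min\{\|UP\|_p:\ P\text{ an orthogonal projection},\ \dim\ker P\le n\}.\tag{1}$$

Thus $e_n$ is also the average linear width. We have $d_n\le e_n$, with equality if $Z$ is a Hilbert space. Our subject is

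$$\Gamma_p(n)=\sup\{e_n(U)/d_n(U):\ X,\,Z,\,U\text{ with }d_n(U)>0\}.$$

By (1) and homogeneity, the ratio does not depend on $\mu$. From now on $\mu$ is the law of a standard Gaussian vector $g$.

For fixed $p$, Pisier's estimate of the $K$-convexity constant [14, Chap. 2] leads to an upper bound of order $\ln n$. See [2, 8] for comparisons of Gaussian approximation quantities and [10] for recent results in sequence spaces. The largest gap for fixed $p$ that I know in the literature has order $\sqrt{\ln n}$. It occurs for Wiener measure in the uniform norm [11, 12]. In the worst case setting, Kashin's theorem [7] gives a gap of order $\sqrt n$.

To describe the passage between these settings, put

$$\Lambda=\frac2\pi\ln n,\qquad \Psi(\Lambda,s)=\mathbb E\sqrt{\Lambda^2+s^2\gamma^2},\qquad \Theta(\Lambda,p)=\max_{s\ge0}e^{-s^2/2p}\,\Psi(\Lambda,s).$$

Our main result, Theorem 3, says that

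$$\Gamma_p(n)\sim\Theta(\Lambda,p)\qquad\text{if } n\to\infty,\ 1\le p=o(n).$$

Since $\Psi$ lies between the maximum and the sum of $\Lambda$ and $s\sqrt{2/\pi}$,

$$\max\Big(\Lambda,\sqrt{\tfrac{2p}{\pi e}}\Big)\le\Theta(\Lambda,p)\le\Lambda+\sqrt{\tfrac{2p}{\pi e}}.\tag{2}$$

Also, $\Psi\le\sqrt{\Lambda^2+s^2}\le\Lambda e^{s^2/2\Lambda^2}$, and these three functions agree to second order at $s=0$. Hence $\Theta=\Lambda$ if and only if $p\le\Lambda^2$. Beyond this threshold the ratio follows the profile $\Theta(\Lambda,p)=\Lambda\,\Theta(1,p/\Lambda^2)$. For $\ln^2n\ll p\ll n$ it is asymptotic to $\sqrt{2p/(\pi e)}$.

The upper bound builds on Pisier's idea of estimating a linear part by Bernstein's inequality. The lower bound builds on Bourgain's example for $K$-convexity, a randomly sparsified sine kernel ([1]; see also [5]), and on almost Euclidean sections of $\ell_1^N$ [4]. The additional task is to control the typical size of the error and its large deviations together, with no loss in the constant.

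We use the following known facts. The letters $c,C$ denote positive constants, absolute unless indicated otherwise.

(A) A set of Gaussian measure greater than $\mathbb P(\gamma>s)$ has an $s$-neighborhood of measure greater than $1/2$. If $F$ is $l$-Lipschitz, then $\operatorname{Var}F(g)\le l^2$ and $\|F-\mathbb EF\|_p\le Cl\sqrt p$ [9]. A seminorm has $l\le\sqrt{\pi/2}\,\mathbb EF$, and hence $\|F\|_2\le2\|F\|_1$.

(B) If $M\subset Z$ and $\dim M\le n$, there are linear maps $\alpha:Z\to\ell_2^n$ and $\beta:\ell_2^n\to M$ with $\|\alpha\|\le1$, $\|\beta\|\le\sqrt n$, and $\beta\alpha$ equal to the identity on $M$ [14, Chap. 3].

(C) If $f$ is entire, real on $\mathbb R$, and $|f(w)|\le e^{|\operatorname{Im}w|}$, then $f'(0)^2+f(0)^2\le1$ (Duffin and Schaeffer [3]).

(D) Given $\nu\ge2$ vectors of norm at most $\sqrt B$ in a Hilbert space and $0<\delta<B$, some linear map into $\ell_2^d$, with $d\le CB^2\delta^{-2}\ln\nu$, changes each of their inner products by at most $\delta$ (Johnson and Lindenstrauss [6]).

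## RESTRICTED ALGORITHMS: UPPER BOUND

We first fix $M$ and consider algorithms that know $x$ completely but must take their values in $M$. The best of these is best approximation from $M$. We compare it with a linear one.

THEOREM 1. *For every $\varepsilon>0$ there is $n_0$ with the following property. If $n\ge n_0$, $U:X\to Z$ is linear, and $\dim M\le n$, then some linear $A:X\to M$ satisfies*

$$\|U-A\|_p\le(1+\varepsilon)\,\Theta(\Lambda,p)\,\|\operatorname{dist}(U\cdot,M)\|_p\qquad\text{for all }1\le p<\infty .$$

*Proof.* We may assume $Z=U(X)+M$. Choose a measurable best approximation $F(x)\in M$ to $Ux$, and put $W=U-F$. Let $W=\sum_{k\ge0}W_k$ be its expansion by Hermite degree, and set

$$Tx=W_1(x)=\mathbb E[W(g)(g,x)].$$

Then $A=U-T$ takes its values in $M$, as does $W_k$ for every $k\ne1$. The choice of $A$ does not involve $p$.

If $W=0$ there is nothing to prove. Otherwise fix $p$ and normalize $\|W\|_p=1$. Since $\|W(x)\|$ is a seminorm, (A) gives $\|W\|_2\le2$. So the operator norm of $T$ is at most $2$. With $\alpha,\beta$ from (B), we have $T=(1-\beta\alpha)W+\beta(\alpha W)_1$, and therefore

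$$\mathbb E\|Tg\|\le4\sqrt n.\tag{3}$$

For $s\ge0$ define $F_s(x)=\max_{|v|\le s}\|T(x+v)\|$. Choose measurably a functional $z_x$ of norm at most one and a unit vector $v_x$ such that

$$F_s(x)=z_x\big(T(x+sv_x)\big).$$

Let $g'$ be an independent copy of $g$. For a real polynomial $h$ and $-1<\rho<1$ put

$$\phi_h(\rho)=\mathbb E\Big[z_g\big(W(\rho g+\sqrt{1-\rho^2}\,g')\big)\,h\big((g',v_g)\big)\Big].$$

The variable $(g',v_g)$ is standard normal. Writing $\|h\|_q$ for the $L_q$ norm of $h(\gamma)$, we get

$$|\phi_h(\rho)|\le\|h\|_q\qquad\text{if }1/p+1/q\le1.\tag{4}$$

*Analytic Continuation*

Let $H_j$ be the monic Hermite polynomial of degree $j$. Mehler's formula reads

$$\mathbb E\,W(\rho x+\sqrt{1-\rho^2}\,g')=\sum_k\rho^kW_k(x),$$

and the series converges in $L_2(\mu)$ together with all its derivatives. Differentiating $j$ times in a fixed direction $v$, and then taking $v=v_x$, gives

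$$\phi_{H_j}(\rho)=(1-\rho^2)^{j/2}\sum_{k\ge j}c_{jk}\rho^{k-j},\qquad c_{jk}=\mathbb E\,z_g\big(\nabla^jW_k(g)[v_g,\dots,v_g]\big).$$

In particular,

$$\mathbb EF_s(g)=\phi_{H_0}'(0)+s\,\phi_{H_1}(0).\tag{5}$$

For $k\ne1$ we have $W_k=\beta\alpha W_k$ and

$$\mathbb E\|\nabla^j\alpha W_k(g)\|_{HS}^2=\frac{k!}{(k-j)!}\,\|\alpha W_k\|_2^2\le4(k+1)^j.$$

For $k=1$ we use (3) and $\|T\|\le2$. In all cases $|c_{jk}|\le4\sqrt n\,(k+1)^{j/2}$. Thus $\phi_h$ extends analytically to the unit disc, with

$$|\phi_h(\zeta)|\le C(h,r)\sqrt n\qquad(|\zeta|\le r<1).\tag{6}$$

Fix $h$ and $q$ with $0<\|h\|_q<\infty$, and fix $r<1$. Suppose $1/p+1/q\le1$, and consider

$$f(w)=\phi_h\big(r\tanh(w/\Lambda)\big)/\|h\|_q,\qquad|\operatorname{Im}w|<\pi\Lambda/4=\ln\sqrt n .$$

By (4), (6) and the three lines theorem, $|f(w)|\le e^{(1+o(1))|\operatorname{Im}w|}$. The $o(1)$ is uniform in $U,M,p,s$. Any sequence of these functions with $n\to\infty$ therefore has a subsequence converging locally uniformly to a function as in (C).

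Hence $f'(0)^2+f(0)^2\le1+o(1)$ uniformly. Taking $r$ close to one and applying the Cauchy–Schwarz inequality, we obtain, for $n\ge n_0(h,q,\varepsilon)$,

$$|\phi_h'(0)+b\,\phi_h(0)|\le(1+\varepsilon)\|h\|_q\sqrt{\Lambda^2+b^2}\qquad(b\in\mathbb R).\tag{7}$$

*The Mean of $F_s$*

Assume $\varepsilon<1$. Partition $\mathbb R$ into finitely many intervals $J_i$ of positive length, and choose numbers $u_i$, so that $\|H_1-\sum u_i1_{J_i}\|_2<\varepsilon$.

Approximate the indicators in $L_2$ by polynomials $h_i$, defining the last one so that $\sum h_i=1$. If the approximation is close enough, and $q\in(1,2]$ is then taken close enough to one, we have

$$\|h_i\|_q\le(1+\varepsilon)\,\mathbb P(\gamma\in J_i),\qquad\|h_*\|_2<\varepsilon,\quad\text{where } h_*=H_1-\sum u_ih_i.$$

These choices depend only on $\varepsilon$. For $p\ge q/(q-1)$ and large $n$, relations (4), (5) and (7) give, for all $s\ge0$,

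$$\begin{aligned}\mathbb EF_s&=\sum_i\big(\phi_{h_i}'(0)+su_i\phi_{h_i}(0)\big)+s\,\phi_{h_*}(0)\\&\le(1+\varepsilon)^2\sum_i\mathbb P(\gamma\in J_i)\sqrt{\Lambda^2+s^2u_i^2}+\varepsilon s\\&\le(1+C\varepsilon)\,\Psi(\Lambda,s).\end{aligned}\tag{8}$$

The last step uses that the sum is at most $\Psi+\varepsilon s$, and that $s\le2\Psi$.

*Moments*

If $\mathbb P(\|Tg\|>t)>\mathbb P(\gamma>s)$, then (A) gives $\mathbb P(F_s(g)>t)>1/2$. But $F_s$ is $2$-Lipschitz, so $\mathbb P(F_s>\mathbb EF_s+3)\le4/9$. Consequently

$$\mathbb P(\|Tg\|>\mathbb EF_s+3)\le\mathbb P(\gamma>s).$$

Since $\Psi\ge\Lambda\to\infty$, it follows from (8) that $\|Tg\|$ is stochastically dominated by $(1+C\varepsilon)\Psi(\Lambda,|\gamma|)$ for large $n$. With $a=1+\varepsilon$,

$$\Psi(\Lambda,s)\le a\Psi(\Lambda,s/a)\le a\,\Theta\, e^{s^2/(2pa^2)}.$$

Therefore

$$\|T\|_p\le(1+C\varepsilon)(1-a^{-2})^{-1/2p}\,\Theta .$$

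This gives $\|T\|_p\le(1+C\varepsilon)\Theta$ for all $p\ge p_0(\varepsilon)$.

For $p\le p_0$, use (5) and (7) with $h=1$, $q=\infty$ and $s=b=0$. They give $\mathbb E\|Tg\|\le(1+\varepsilon)\Lambda$. By (A),

$$\|T\|_p\le(1+\varepsilon)\Lambda+C\sqrt{p_0}\le(1+2\varepsilon)\Theta$$

for large $n$. Rescaling $\varepsilon$ completes the proof. ∎

For very large $p$ it is better to take $A=\beta\alpha U$. Then $U-A=(1-\beta\alpha)W$, so for all $n$ and $p$,

$$\|U-A\|_p\le(1+\sqrt n)\,\|\operatorname{dist}(U\cdot,M)\|_p.\tag{9}$$

## RESTRICTED ALGORITHMS: LOWER BOUND

We construct a map onto Euclidean space under which every vector has a short preimage, although every linear choice of preimages is long on average. The parameter $k$ will later count additional measurements.

THEOREM 2. *Let $n\to\infty$, let $1\le p=o(n)$, and let $k\ge0$ be an integer with $k+1=n^{o(1)}$. There are an integer $m$ with $p+k=o(m)$, a normed space $Z$ of dimension $m+n$, and a linear map $L:Z\to\mathbb R^m$ such that, with errors uniform in $x$ and $T$,*

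(a) *every $x\in\mathbb R^m$ equals $Lf$ for some $f$ with $\|f\|\le(1+o(1))|x|$;*

(b) *every linear $T:\mathbb R^m\to Z$ satisfies*

$$\|T\|_p\ge(1-o(1))\,\Theta(\Lambda,p)\,\frac{\operatorname{tr}(LT)}{\sqrt m}.$$

*Proof.* It suffices to obtain these statements with errors below any prescribed positive number. We may also pass to subsequences, so assume that $p/\Lambda^2\to\tau\in[0,\infty]$.

Finally, it suffices to find a space $Z_0$ of dimension at most $n$ with these properties. We can then add an $\ell_\infty$-summand on which $L$ vanishes to reach dimension $m+n$. This preserves (a) and (b).

*Sample Points*

Let $S$ be the unit sphere of $\mathbb R^m$ and $\sigma$ its uniform probability measure. For fixed $\kappa\ge0$ put

$$a(u)=\frac1{\sqrt{1+\kappa^2u^2}},\qquad b(u)=\frac{\kappa u}{\sqrt{1+\kappa^2u^2}},\qquad\bar a=\mathbb Ea(\gamma),\qquad\bar b=\mathbb E\gamma b(\gamma).$$

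Then $a^2+b^2=1$ and $\bar a+\kappa\bar b=\Psi(1,\kappa)$.

Given $\eta>0$, suppose that $m$ and $N/m$ exceed a suitable constant $C(\kappa,\eta)$. We claim that there are $\omega_1,\dots,\omega_N\in\sqrt m\,S$ such that, for all $x\in S$,

$$\Big|\frac1N\sum_ia((\omega_i,x))-\bar a\Big|\le\eta,\qquad\Big|\frac1N\sum_ib((\omega_i,x))\,\omega_i-\bar bx\Big|\le\eta.\tag{10}$$

Choose the points independently and uniformly. By rotation invariance, the expectations of the two averages are $\bar a+o(1)$ and $(\bar b+o(1))x$ as $m\to\infty$. For fixed $x,y\in S$, the variables $a((\omega_i,x))$ and $b((\omega_i,x))(\omega_i,y)$ are uniformly subgaussian. Each of their averages thus deviates from its mean by more than $\eta/4$ with probability at most $2e^{-c\eta^2N}$.

With probability at least $1/2$ we also have $N^{-1}\sum(\omega_i,x)^2\le4$ on $S$ [15, Theorems 3.4.6 and 4.6.1]. On this event both averages are $C(\kappa)$-Lipschitz in $(x,y)$, by the Cauchy–Schwarz inequality. A union bound over a net in $S\times S$ of cardinality $C(\kappa,\eta)^m$ proves the claim.

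In both cases below, $m\to\infty$ and $N/m\to\infty$. We may therefore take $\eta=o(1)$.

*A Trace Inequality*

On $C(S\times\{1,\dots,N\})$, with the supremum norm, define

$$L_1f=\frac mN\sum_i\int_Sf(y,i)\,y\,d\sigma(y),\qquad L_0f=\frac1N\sum_i\omega_i\int_Sf(y,i)\,d\sigma(y).$$

Put $\theta=\mathbb E|g|/\sqrt m$, which tends to one, and $\mathcal L=\theta L_1+sL_0$. Let $T$ be any linear map from $\mathbb R^m$ into this function space. Evaluating the $i$th function below at the point $(g/|g|,i)$ gives

$$\frac1N\sum_i\mathbb E\Big\|T\Big(g+\frac{s\omega_i}{\sqrt m}\Big)\Big\|\ge\frac{\mathbb E|g|}m\operatorname{tr}(L_1T)+\frac s{\sqrt m}\operatorname{tr}(L_0T)=\frac{\operatorname{tr}(\mathcal LT)}{\sqrt m}.$$

The density of a Gaussian shift of length $s$ has norm $e^{s^2/(2(p-1))}$ in $L_{p/(p-1)}(\mu)$. Hölder's inequality therefore yields

$$\|T\|_p\ge e^{-s^2/(2(p-1))}\,\frac{\operatorname{tr}(\mathcal LT)}{\sqrt m}.\tag{11}$$

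For $s=0$ the exponential is read as one, and $p=1$ is allowed.

We shall find a subspace $Z_0$ of dimension at most $n$, a number $\Delta>0$, and functions $f_x\in Z_0$ such that, uniformly in $x\in S$,

$$\|f_x\|\le1+o(1),\qquad|\Delta^{-1}\mathcal Lf_x-x|=o(1).\tag{12}$$

Set $L=\Delta^{-1}\mathcal L$ on $Z_0$. Applying (12) to successive residuals and summing a geometric series gives (a). By (11), property (b) follows if $\Delta e^{-s^2/(2(p-1))}/\Theta$ can be made at least $1-\varepsilon$ in the limit, for any $\varepsilon>0$.

*The Case $\tau=\infty$*

Take $N=n$, $m=\lceil\sqrt{n(p+k)}\rceil$ and $s=\sqrt p$. Let $Z_0$ consist of the functions independent of $y$, and put $f_x(y,i)=b((\omega_i,x))$, with $\kappa>0$. Then $L_1f_x=0$, and (10) gives (12) with $\Delta=\bar b\sqrt p$. Thus

$$\Delta e^{-s^2/(2(p-1))}\sim\bar b\sqrt{p/e}.$$

As $\kappa\to\infty$, $\bar b\to\sqrt{2/\pi}$. In view of (2), this settles the case.

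*The Case $\tau<\infty$*

If $\tau\le1$, let $\kappa=0$. Otherwise let $\kappa$ maximize $e^{-\kappa^2/2\tau}\Psi(1,\kappa)$. Fix $0<\varepsilon<1$ and take

$$\lambda=(1-\varepsilon)\Lambda,\quad s=\kappa\lambda,\quad\Delta=\lambda\Psi(1,\kappa),\quad m=\lceil(k+1)\ln^4n\rceil,\quad N=m^2.$$

Then $p+k=o(m)$ and $\Delta e^{-s^2/(2(p-1))}\ge(1-\varepsilon-o(1))\Theta$. It remains to prove (12).

Let $r=1-1/\lambda$. The function $\exp(\mathrm i\lambda\operatorname{artanh}(rt))$ has modulus one on $[-1,1]$. It has modulus at most $e^{\pi\lambda/4}$ in the complex disc $|t|<1/r$. Its $j$th Taylor coefficient is therefore at most $e^{\pi\lambda/4}r^j$ in modulus.

Truncate the series at degree $D=\lceil2\lambda^2\rceil$. The error on $[-1,1]$ is at most $\lambda e^{-\lambda}|t|$. The result is $\chi_0+\mathrm i\chi_1$, where $\chi_0$ is a real even polynomial and $\chi_1$ is a real odd polynomial. The absolute values of the coefficients of each sum to at most

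$$B=\lambda e^{\pi\lambda/4}=\lambda n^{(1-\varepsilon)/2}.$$

On $[-1,1]$ we have $\chi_0^2+\chi_1^2\le1+o(1)$ and

$$|\chi_0(t)-1|\le C\lambda^2t^2+\lambda e^{-\lambda},\qquad|\chi_1(t)-\lambda rt|\le C\lambda^3|t|^3+\lambda e^{-\lambda}|t|.$$

Since $\int y_1^2\,d\sigma=1/m$, $\int y_1^4\,d\sigma\le3/m^2$ and $\lambda^2=o(m)$, it follows that

$$c_0:=\int\chi_0(y_1)\,d\sigma\to1,\qquad c_1:=m\int\chi_1(y_1)\,y_1\,d\sigma\sim\lambda.$$

For $x\in S$ define

$$K_x(y,i)=a((\omega_i,x))\,\chi_1((y,x))+b((\omega_i,x))\,\chi_0((y,x)).\tag{13}$$

By the Cauchy–Schwarz inequality, $\|K_x\|\le1+o(1)$. By parity, $L_1$ annihilates the second term and $L_0$ the first. Hence (10) gives

$$\mathcal LK_x=\frac{\theta c_1}N\sum_ia((\omega_i,x))\,x+\frac{sc_0}N\sum_ib((\omega_i,x))\,\omega_i=\Delta x+o(\Delta).$$

We now reduce the dimension. Let $\chi=\sum t_jt^j$ be either of the two polynomials, with coefficients $t_j$. Then $\chi((y,x))=(\xi(y),\xi'(x))$, where

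$$\xi(y)=\big(|t_j|^{1/2}y^{\otimes j}\big)_{j\le D},\qquad\xi'(x)=\big(\operatorname{sgn}(t_j)\,|t_j|^{1/2}x^{\otimes j}\big)_{j\le D}.$$

These vectors have norm at most $\sqrt B$. Take a geodesic $1/(2D)$-net in $S$ with at most $(CD)^m$ points, and apply (D) with $\delta=m^{-2}$. We obtain a linear map $G$ into $\ell_2^d$, with $d\le CB^2m^5\ln(CD)$, such that

$$|(G\xi(y),G\xi'(x))-\chi((y,x))|\le m^{-2}$$

for $x,y$ in the net.

By Bernstein's inequality on great circles, the maximum on $S$ of a polynomial of degree at most $D$ is at most twice its maximum on the net. Applying this in each variable gives the bound $4m^{-2}$ on all of $S\times S$.

Let $Y$ be the span of the coordinate functions of $G\xi(\cdot)$ for both polynomials. Let $Z_0$ consist of all $f$ with $f(\cdot,i)\in Y$ for every $i$. Then, for large $n$,

$$\dim Z_0\le CB^2m^7\ln(CD)=n^{1-\varepsilon+o(1)}\le n.$$

Each $K_x$ is within $8m^{-2}$ of some $f_x\in Z_0$. Since $\|\mathcal L\|\le m+s\sqrt m$, these functions satisfy (12). ∎

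The construction for $\tau=\infty$ also gives a cruder statement for every $p\ge2$. Take $\kappa=1$, $\eta=\bar b/2$, $s=\sqrt p$, $N=n$ and $m=\lfloor cn\rfloor$, with $c$ small and $n$ large. Then

$$\text{(a) holds with }\|f\|\le2|x|,\qquad\text{(b) holds with }e^{-1}\bar b\sqrt p\text{ in place of }(1-o(1))\Theta.\tag{14}$$

## MAIN POINT

The two bounds agree because both rest on the identity

$$\max_\vartheta\,(\Lambda\cos\vartheta+su\sin\vartheta)=\sqrt{\Lambda^2+s^2u^2}.$$

A bounded error whose nonlinear part lies in $n$ dimensions can oscillate, as a function of the correlation $\rho$, with frequency about $\Lambda$. Its slope at $\rho=0$ accounts for the typical size of the linear part. Its value at $\rho=0$ accounts for the response to a shift of length $s$.

Inequality (7) says that slope and value are tied together as they are for a sine wave. The phase $\vartheta$ may depend on the coordinate $u$ in the direction of the shift, and the kernel (13) uses the best phase for each $u$. The factor $e^{-s^2/2p}$ is the cost of the shift in the $p$th moment.

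## OPTIMAL INFORMATION: THE FINITE DIMENSIONAL CASE

Theorem 2 concerns one subspace, $M=\ker L$. Optimal information is free to use another, so we force it to use this one.

Choose a linear right inverse $U_0$ of $L$ and a linear bijection $J:\mathbb R^n\to M$. On $X=\mathbb R^m\oplus\mathbb R^n$ define

$$U(x,w)=U_0x+tJw,\qquad t>0.$$

This operator is a bijection onto $Z$, so $d_n(U)>0$. By (a) and (A), for every $t$,

$$d_n(U)\le(1+o(1))(\sqrt m+C\sqrt p)=(1+o(1))\sqrt m.\tag{15}$$

Let $P$ be an orthogonal projection on $X$ with $\dim\ker P\le n+k$. Write $\iota$ for the inclusion of $\mathbb R^m$ in $X$, and $\Pi$ for the coordinate projection onto $\mathbb R^n$. Since $LU=\iota^*$,

$$\operatorname{tr}(LUP\iota)=\operatorname{tr}P-\|\Pi P\|_{HS}^2\ge m-k-\|\Pi P\|_{HS}^2.$$

If $\|\Pi P\|_{HS}\le1$, then Jensen's inequality and (b) give

$$\|UP\|_p\ge\|UP\iota\|_p\ge(1-o(1))\,\Theta\,\frac{m-k-1}{\sqrt m}.\tag{16}$$

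If $\|\Pi P\|_{HS}>1$, the equivalence of norms in finite dimensions gives $\|UP\|_p\ge c't-C'$, where $c',C'>0$ do not depend on $P$ or $t$. For large $t$, therefore, the right side of (16) bounds $\|UP\|_p$ from below for every $P$. By (1) and (15),

$$e_{n+k}(U)\ge(1-o(1))\,\Theta\,d_n(U).$$

The same argument with (14) and $k=0$ gives, for large $n$ and all $p\ge2$,

$$\Gamma_p(n)\ge\frac{c\sqrt{pm}}{\sqrt m+\sqrt p}\ge c\sqrt{\min(p,n)}.$$

In the other direction, a linear map of rank at most $n$ is an algorithm using $n$ measurements. So Theorem 1 and (9) give

$$\Gamma_p(n)\le\min\{(1+o(1))\Theta,\ 1+\sqrt n\}$$

uniformly in $p$. Together with (2), and with $\Gamma_p(n)\ge1$ for the remaining small $n$, these estimates prove our main result.

THEOREM 3. *If $n\to\infty$ and $1\le p=o(n)$, then*

$$\Gamma_p(n)=(1+o(1))\,\max_{s\ge0}\ e^{-s^2/2p}\ \mathbb E\sqrt{\frac4{\pi^2}\ln^2n+s^2\gamma^2}.$$

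*The same formula holds for the supremum of $e_{n+k}(U)/d_n(U)$ whenever $k\ge0$ and $k+1=n^{o(1)}$. Moreover, for all $n\ge1$ and $1\le p<\infty$,*

$$c\big(\ln(n+1)+\sqrt{\min(p,n)}\big)\le\Gamma_p(n)\le C\big(\ln(n+1)+\sqrt{\min(p,n)}\big).$$

## OPTIMAL INFORMATION: THE INFINITE DIMENSIONAL CASE

Let $G$ be a centered Gaussian vector in a separable Banach space. Define $d_n(G)$ and $e_n(G)$ as before, the information now consisting of $n$ continuous linear functionals of $G$. The upper bound persists, and a single measure attains it along a subsequence.

THEOREM 4. *Fix a sequence $1\le p(n)=o(n)$, and compute $e_n$ and $d_n$ with exponent $p(n)$. Uniformly in $G$,*

$$e_n(G)\le(1+o(1))\,\Theta(\Lambda,p(n))\,d_n(G).$$

*There is a $G$, depending on the sequence, for which*

$$\limsup_{n\to\infty}\frac{e_n(G)}{\Theta(\Lambda,p(n))\,d_n(G)}=1.$$

*Proof.* Expand $G=\sum\gamma_ix_i$, where the $\gamma_i$ are independent standard normal variables given by continuous linear functionals of $G$. The partial sums $G_l$ converge in every $L_p$. Jensen's inequality gives $d_n(G_l)\le d_n(G)$, and hence

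$$e_n(G)\le\Gamma_p(n)\,d_n(G)+\|G-G_l\|_p .$$

Letting $l\to\infty$ proves the upper bound.

For the example, choose integers $n_j\uparrow\infty$ and operators $U_j:X_j\to Z_j$ inductively. Put $k_j=\sum_{i<j}\dim X_i$ and $p_j=p(n_j)$, and let $\Theta_j$ be the value of $\Theta$ for $n_j$ and $p_j$. If $n_j$ is large enough, Theorem 3 provides $U_j$ such that, with exponent $p_j$,

$$e_{n_j}(U_j)\ge(1-1/j)\,\Theta_j\,\delta_j,\qquad\delta_j:=d_{n_j-k_j}(U_j)>0.$$

Choose $\varepsilon_i>0$ so that $\varepsilon_i\|U_i\|_{p_j}\le2^{-i}\varepsilon_j\delta_j$ for all $j<i$. With independent standard Gaussian vectors $g_i$, let $G=(\varepsilon_iU_ig_i)_i$ in the $c_0$-sum of the $Z_i$.

Using the ranges of the earlier blocks and an optimal subspace in block $j$, we get

$$d_{n_j}(G)\le(1+2^{-j})\,\varepsilon_j\delta_j.$$

Conditioning on all other blocks and measuring the error only in $Z_j$, we get $e_{n_j}(G)\ge\varepsilon_je_{n_j}(U_j)$. The assertion follows. ∎

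Two questions are left open. For $p$ comparable to $n$ or larger, Theorem 3 gives the order of $\Gamma_p(n)$ but no asymptotic constant. For fixed $p$, it does not say how the gap decreases when $n^\vartheta$ additional measurements are allowed, with $0<\vartheta<1$.
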